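# POOLING ADJACENT VIOLATORS ON A PARTIAL ORDER: A LOWER BOUND FOR EVERY RULE

Claude

*Autonomous unpublished manuscript*

On a simple order with $N$ points, pooling adjacent violators ends in fewer than $N$ steps, however the pairs are selected. On a partial order a pooled pair may have to be split again. We construct weighted problems on $N$ points of $\mathbb R^4$, each with a starting block class from which every selection rule needs at least $2^{c\sqrt N}$ steps, although each pooled pair is solved exactly. The starting class is the solution for data that differ at one point. Lee's Min-Max algorithm reaches this class from singletons, so it obeys the same bound even if the reassembly of its fragments is free. The weights are very unequal. With polynomially bounded integer weights and integer data of polynomial length, one simple rule takes polynomially many steps.

*Key words and phrases.* Isotonic regression, block class, Min-Max algorithm, selection rule, lower bound.

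**1. Introduction.** The Pool-Adjacent-Violators algorithm of Ayer et al. [1] has several descendants for partial orders, among them the methods of Gebhardt [8], Lee [12] and Block, Qian and Sampson [5]. Lee's Min-Max algorithm maintains a partially ordered class of blocks. It pools the lowest block with its highest immediate predecessor. If the union is not a block, it keeps an upper part and reassembles the rest from single points. Lee proved that the algorithm terminates, and in his trials the number of stages was close to the number of points.

Three improvements suggest themselves. One could solve the regression on each union exactly, select the pair more cleverly, or pool several blocks at once. Such local methods are especially attractive when one observation has changed and the previous solution is at hand. Henzi, Mösching and Dümbgen [10] accelerate this kind of update on simple orders and suggest an extension to partial orders.

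We show that these improvements do not give a polynomial updating method when the weights are arbitrary. Our example has $O(n^2)$ points and $2n+1$ blocks. After one observation is changed, every sequence of exact poolings of adjacent violators takes precisely $5\cdot2^n-2n-5$ steps to reach the new solution. Pooling up to $p$ blocks at a time requires at least $2^{n-p}$ steps. No short sequence exists, so randomization and advance knowledge of the answer are of no help. The obstacle lies in moving locally through block classes, for the regression itself can be found in polynomial time by minimum cuts [11].

The closest earlier bounds concern particular algorithms. Best and Chakravarti [3] showed that Van Eeden's method can take exponential time. For the minimum-norm point of a general polytope, De Loera, Haddock and Rademacher [6] and Disser and Mosis [7] gave exponential examples for Wolfe's method under specified insertion rules. Bounds valid for every rule are known in combinatorial local search [14], and for the active-set method when a convex function is maximized [2]. Isotonic regression is a strictly convex minimization problem, and we know of no earlier superpolynomial bound for it that covers every rule.

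The bounds are stated in Section 3. Section 4 describes a sorting process that is slow in every order of execution, and Section 5 realizes it as a regression problem. Section 6 follows the Min-Max algorithm on that problem. Section 7 explains why the example needs a special start and unequal weights, and Section 8 gives an application to submodular base polytopes.

**2. Some terminology.** Let $X$ be a partially ordered set of $N$ points, with data $g$ and positive weights $w$. For $Y\subset X$, the *mass* of $Y$ is $q(Y)=\sum_Y wg$, and $\mathrm{Av}(Y)=q(Y)/\sum_Y w$. Put $\langle f,h\rangle=\sum wfh$, with norm $\|\cdot\|$. The isotonic regression $g^*$ is the isotonic function nearest to $g$.

Following [12], a *level set* is a difference of two lower sets. A *block* is a nonempty level set $B$ in which every nonempty upper subset has average at most $\mathrm{Av}(B)$. Equivalently, every nonempty lower subset has average at least $\mathrm{Av}(B)$. The nonempty sets $[g^*=\alpha]$ are blocks [12, Section 2], and we call them the *solution blocks*.

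A *block class* is a partition of $X$ into blocks that can be listed so that every initial union is a lower set. It is partially ordered by the transitive closure of the relation "some point of $P$ lies below some point of $V$". The blocks $P,V$ are *adjacent violators* if $P$ is an immediate predecessor of $V$ and $\mathrm{Av}(P)>\mathrm{Av}(V)$.

Let $f$ assign to each point the average of its block. Then $g-f$ is orthogonal to $f$ and to the constants, and has nonpositive inner product with the indicator of each upper set. Hence
$$\|g-h\|^2\ge\|g-f\|^2+\|f-h\|^2\qquad\text{for every isotonic }h. \tag{2.1}$$
If there are no adjacent violators, $f$ is isotonic, and (2.1) gives $f=g^*$. The same statements hold on any level set in place of $X$.

A *$p$-step* selects at most $p$ blocks, including every block that lies between two selected ones, and replaces them by the solution blocks of the regression on their union. The result is a block class. A *pooling step* is a 2-step applied to adjacent violators.

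The Min-Max algorithm starts from singletons. At stage $I$ it takes a remaining block $V^I$ of least average. If $V^I$ has no remaining predecessor, it is set aside. Otherwise it is joined to a highest eligible immediate predecessor $P^I$. The union is replaced by its largest upper subset $U^I$ of maximal average, together with the singletons of the remainder $F^I$.

We call stage $I$ *outer* if $\mathrm{Av}(V^I)\ge \mathrm{Av}(V^J)$ for all $J<I$. Every immediate predecessor is then eligible. Otherwise the stage is *inner*. It is then *governed* by the last $J<I$ with $\mathrm{Av}(V^J)>\mathrm{Av}(V^I)$, and only blocks inside $F^J$ are eligible. Lee proved that an inner stage pools two blocks inside $F^J$, and that the algorithm terminates [12, Lemma 4.1 and Theorems 6.1, 6.3].

The *completed* Min-Max algorithm replaces $P^I\cup V^I$ by its solution blocks instead. All its stages are outer. It terminates because each pooling either increases $\|g-f\|$, by (2.1), or leaves $f$ unchanged and reduces the number of blocks.

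**3. The lower bounds.** Put $s_n=5\cdot2^n-2n-5$, so that $s_n\ge 2^n$ for $n\ge1$.

THEOREM 3.1. *For each $n\ge1$ there are a set $X\subset\mathbb R^4$ of $N=O(n^2)$ points with the coordinatewise order, rational data $g$ and positive weights $w$ of $O(n^3)$ bits each, and a block class $\Delta_0$ of $2n+1$ blocks, with the following properties.*

(a) *$\Delta_0$ is the class of solution blocks for data $g'$ that differ from $g$ at one point.*

(b) *Every sequence of pooling steps from $\Delta_0$, continued until no adjacent violators remain, has exactly $s_n$ steps.*

(c) *Every sequence of $p$-steps from $\Delta_0$ to the solution has at least $2^{-p}s_n$ steps.*

THEOREM 3.2. *On the same problem, the Min-Max algorithm and the completed Min-Max algorithm, started from singletons, each execute at least $s_n$ outer stages, however ties are broken.*

**4. A sorting process.** Take letters $a_k,b_k$ of *rank* $k$, for $k=1,\dots,n$. A *word* is an arrangement of all the letters in a row. The *view* of a letter is the set of letters of smaller rank to its right. We shall give each letter a key that depends on its view. A *descent* is a pair of neighbors whose left member has the larger key, and an *exchange* transposes a descent.

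A *$k$-transversal* is a set $T$ containing one letter of each rank less than $k$, and no others. For $j\le k$, let $T_j$ be its part of rank less than $j$. If $T_j$ contains an even number of $a$'s, call $a_j$ *high* and $b_j$ *low* at $T$. Otherwise $b_j$ is high and $a_j$ is low. A rank $j<k$ is *open* if $T$ contains its low letter, and *closed* otherwise. Put
$$t(T)=2^{n-k}+\sum_{j\text{ open}}2^{n-j}.$$
Comparison of binary digits shows that, for $j<k$,
$$t(T)>t(T_j)\ \text{ if $j$ is open},\qquad t(T)<t(T_j)\ \text{ if $j$ is closed}. \tag{4.1}$$

Let $v$ have rank $k$ and view $R$. For $j<k$, define two indicators:

- $\varphi_{vj}=1$ if $R$ contains a $k$-transversal at which $v$ is high and $j$ is open;
- $\psi_{vj}=1$ if $R$ is contained in a $k$-transversal at which $v$ is low and $j$ is open.

Define $\varphi_{vk}$ and $\psi_{vk}$ in the same way, without the condition of openness. The *key* of $v$ is
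$$K_v=\sum_{j=1}^k2^{n-j}(\varphi_{vj}-\psi_{vj}). \tag{4.2}$$
It is an integer with $|K_v|<2^n$, and it is nondecreasing in $R$.

Suppose that $T$ has an open rank, and let $m$ be the largest. Let $x\notin T$ and $y\in T$ be the high and low letters of rank $m$, and put $T'=T+x-y$. Passing from $T$ to $T'$ interchanges high and low in every rank above $m$. We call the view of $v$ *regular* if it has one of the three forms below. The last column follows from (4.2).

| Type | View | Condition | Reading | Key |
|---|---|---|---|---|
| (i) | $T$ | none | $T$ | $t(T)$ if $v$ is high, $-t(T)$ if low |
| (ii) | $T+x$ | $v$ low at $T$ | $T'$ | $t(T')$ |
| (iii) | $T-y$ | $v$ high at $T$ | $T'$ | $-t(T')$ |

A view of type (ii) or (iii) determines $T$, because the ranks below $m$ identify $x$ and $y$. In every case the key is positive if $v$ is high at its reading and negative if it is low.

LEMMA 4.1. *If two neighbors have regular views and keys of the same sign, the left one has the strictly smaller key.*

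PROOF. Let the neighbors be $u,v$, of ranks $j\le k$. The view of $u$ is the part of the view of $v$ of rank less than $j$. Suppose $j=k$. A common view of type (i) gives opposite signs, and one of type (ii) or (iii) would make both letters low, or both high, at the same $T$. Hence $j<k$.

Let $Z$ be the reading of $v$. We claim that the reading of $u$ is $Z_j$, and that $u$ is to the right of $v$ exactly when $u\in Z$. This is clear if $v$ has type (i). Otherwise $Z=T'$. For $j\le m$ the view of $u$ is $T_j=Z_j$. For $j>m$ it is $T_j+x$ or $T_j-y$, with reading $(T_j)'=Z_j$. The view of $v$ agrees with $Z$ outside rank $m$, so only the position of $u$ when $j=m$ remains to be checked. In type (ii) the keys are positive, so $u=x$, which belongs both to the view and to $Z$. In type (iii), $u=y$ belongs to neither. This proves the claim.

If the keys are positive, $u$ is high at $Z$, so it is on the left exactly when $j$ is open. If they are negative, $u$ is low, so it is on the right exactly when $j$ is open. In both cases (4.1) gives the result. □

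Call a descent, or its exchange, *signed* if the left key is positive and the right key negative. By Lemma 4.1, every descent is signed when all views are regular. Let $\pi_0=a_1\cdots a_nb_n\cdots b_1$.

LEMMA 4.2. *Some sequence of $5\cdot2^n-4n-5$ signed exchanges leads from $\pi_0$ to a word without descents, with all views regular throughout.*

PROOF. Call a word *nested* if its ranks read $1,\dots,n,n,\dots,1$. Its right half is an $(n+1)$-transversal $T$, and a letter of rank $i$ has view $T_i$. In $\pi_0$ all ranks are open. We show, by downward induction on $k$, that if ranks $k,\dots,n$ of a nested word are open, exchanges among them lead to a nested word in which they are closed. The recursion is that of the reflected binary code. There is nothing to do for $k=n+1$.

First close ranks $k+1,\dots,n$. The middle of the word is now
$$x\ \ l_{k+1}\cdots l_n\ \ h_n\cdots h_{k+1}\ \ y,$$
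where $x$ and the $h_i$ are high, $y$ and the $l_i$ are low, and $k$ is the largest open rank of the current $T$. Proceed as follows.

1. Move $x$ past the $l_i$. Each gets the view $T_i+x$, of type (ii), and a positive key.
2. Move $y$ past the $h_i$. Each gets the view $T_i-y$, of type (iii), and a negative key.
3. Exchange $x$ and $y$.
4. Move $x$ past the $h_i$, and $y$ past the $l_i$. Each passed letter gets the view $(T_i)'$, of type (i).

The views of $x$ and $y$ do not change, so all these exchanges are signed. The word is again nested, with rank $k$ closed and all higher ranks open. Close the higher ranks once more.

The number $d_j$ of exchanges used for the last $j$ ranks satisfies $d_0=0$ and $d_j=2d_{j-1}+4j-3$. Thus $d_n=5\cdot2^n-4n-5$. In the final word all negative keys precede all positive ones, so there is no descent by Lemma 4.1. □

Table 4.1 illustrates the case $n=2$.

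TABLE 4.1. *The seven exchanges for $n=2$*

| Exchanges | Word | Keys |
|---|---|---|
| 0 | $a_1a_2b_2b_1$ | $2,3,-3,-2$ |
| 1 | $a_1b_2a_2b_1$ | $2,-3,3,-2$ |
| 2 | $b_2a_1a_2b_1$ | $1,2,3,-2$ |
| 3 | $b_2a_1b_1a_2$ | $1,2,-2,-1$ |
| 4 | $b_2b_1a_1a_2$ | $1,-2,2,-1$ |
| 5 | $b_2b_1a_2a_1$ | $1,-2,-1,2$ |
| 6 | $b_1b_2a_2a_1$ | $-2,1,-1,2$ |
| 7 | $b_1a_2b_2a_1$ | $-2,-1,1,2$ |

The next proof is a commutation argument of the kind used for chip-firing games [4].

LEMMA 4.3. *Every sequence of exchanges from $\pi_0$ keeps all views regular. If continued until no descent remains, it has length $5\cdot2^n-4n-5$. Immediately after an exchange, the two letters have strictly increasing keys.*

PROOF. Suppose a word can be brought to one without descents by $d$ exchanges with all views regular, and let $uv$ be any descent of it. Until $u$ or $v$ is moved, their keys stay fixed, so $u$ can move only to the right and $v$ only to the left. The first exchange involving either letter therefore transposes them. It must occur, since the last word has no descent.

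Move this exchange to the front of the sequence. Every letter still meets the same partners in the same order, and so has the same succession of views. Hence the word obtained by exchanging $uv$ has the stated property with $d-1$ in place of $d$. Induction and Lemma 4.2 give the first two assertions.

In an exchange, a letter whose rank is not the larger keeps its key. The new pair therefore cannot have signs $(+,-)$, and Lemma 4.1 gives the last assertion. □

Now add a letter $z$ of rank $0$ with constant key $-2^n$. Increase the key (4.2) of each $b_k$ by $2^{n+1}$ whenever $z$ is to its right. Start from $\pi_0z$. The keys preceding $z$ are $2^n-2^{n-k}$ for $a_k$ and $2^n+2^{n-k}$ for $b_k$. They are positive, strictly increasing along the word, and less than $2^{n+1}$. Call a word *reachable* if exchanges lead to it from $\pi_0z$.

LEMMA 4.4. *In a reachable word, neighbors have distinct keys, and an exchange puts its two letters in increasing order. Every maximal sequence of exchanges from $\pi_0z$ has length $s_n$. A sequence of exchanges from a reachable word that is confined to $p$ consecutive positions has length less than $2^p$.*

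PROOF. The key of $z$ is always the least. By induction, the letters to its left form an initial segment of $\pi_0$ and have their starting keys. Thus an exchange either moves $z$ one place to the left, or occurs to the right of $z$ and is an exchange of the word with $z$ deleted. In both cases it is signed. The process ends when $z$ is first and the remaining word has no descent. Lemma 4.3, with the $2n$ moves of $z$, gives the first two sentences.

Number the letters in the $p$ positions by nondecreasing rank. Let $e_j$ count the exchanges of the $j$th letter with earlier ones. Between two exchanges of letters $i<j$, letter $i$ changes sign, and this requires an exchange with a letter of smaller rank. Hence $e_j\le\sum_{i<j}(1+e_i)$. It follows that $e_j\le2^{j-1}-1$ and $\sum e_j<2^p$. □

**5. Construction of the regression problem.** We shall represent letters by blocks and keys by averages. Two familiar devices are used. Quadratic functions of binary variables are represented by masses of lower sets, as in Rhys [13]. Monotone circuits are evaluated by geometrically decreasing masses, as in Goldschlager, Shaw and Staples [9].

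Give each letter $u$ a binary variable $\xi_u$, with $\xi_u=1$ meaning that $u$ is to the right. For $v$ of rank $k+1$, separating the last letter of a transversal gives
$$\varphi_{vj}=\bigvee_{(u,s)}\big(\varphi_{u,\min(j,k)}\wedge \xi_s\big),\qquad
1-\psi_{vj}=\bigwedge_{(u,s)}\big((1-\psi_{u,\min(j,k)})\vee \xi_{\bar s}\big).$$
Here $u,s$ have rank $k$, and $\bar s$ is the letter of that rank other than $s$. We require $s=b_k$ if $u,v$ are both $a$'s or both $b$'s, and $s=a_k$ otherwise. When $j=k$, we also require $s\ne u$ in the first formula and $s=u$ in the second. In rank $1$ the functions are constant.

Thus all the $\varphi_{vj}$ and $1-\psi_{vj}$ are computed by $O(n^2)$ binary AND and OR gates. Eliminate constant inputs, so that every remaining gate is $0$ when all letter variables are $0$, and $1$ when all are $1$.

Call letters and gates *nodes*, and give each gate a variable too. List the letters by rank, and insert each gate after its inputs and before the letters that use it. Attach to each node an affine form in earlier variables. For a letter $v$, take
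$$\ell_v=(2n+3)\,(\text{key of }v)+\sum_{\text{letters $u$ listed before $v$}}\xi_u, \tag{5.1}$$
with the key written by (4.2) in terms of node variables, including $2^{n+1}\xi_z$ for each $b_k$. The last sum lies between $0$ and $2n$. Hence distinct keys give values of (5.1) that differ by at least $3$ in the same direction.

For a gate with inputs $u,u'$, take $2\xi_u+2\xi_{u'}-3$ for AND and $2\xi_u+2\xi_{u'}-1$ for OR. Finally, replace each occurrence of a variable $\xi_u$ in the forms so far defined by the variable of a new *copy gate*. This gate has form $2\xi_u-1$ and is listed just before the node that uses it.

Number the nodes $1,\dots,M$. We now have
$$\ell_v(\xi)=c_v+\sum_{u<v}\gamma_{uv}\xi_u,$$
with integer coefficients and $\gamma_{uv}\ge0$. The form of a gate is always odd, and the correct value of the gate is $1$ exactly when its form is positive. Call $[u,v]$ an *edge* if $\gamma_{uv}>0$. Each edge joins a copy gate to a node of another kind.

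The set $X$ consists of the nodes, the edges, and an extra point $v^\circ$ for each letter $v$. An edge lies below its two ends, $v^\circ$ lies below $v$, and there are no other strict relations. Then $N=O(n^2)$. To obtain this order in $\mathbb R^4$, place

- a copy gate $c$ at $(M+1,M+1,c,-c)$;
- any other node $u$ at $(u,-u,M+1,M+1)$;
- the edge joining $u$ and $c$ at $(u,-u,c,-c)$;
- the point $v^\circ$ at $(v,-v,0,0)$.

The data $g'$ will be obtained by changing the key of $z$ to $2^{n+1}$, which changes only $c_z$. Let $A=2^{O(n)}$ be an integer bounding every $|c_v|+\sum_u\gamma_{uv}$ for both choices. Write $\pi_0z=v_1\cdots v_{2n+1}$, and put
$$\Lambda=100NA,\qquad D_{v_i}=\Lambda^{2n+2-i},\qquad \kappa=\Lambda^{2n+2},\qquad \mu_v=2\kappa\Lambda^{M+1-v}.$$
Note that $\sum_{u>v}\mu_u\le2\mu_v/\Lambda$. Define
$$\beta([u,v])=\gamma_{uv}\mu_v,\qquad \beta(u)=c_u\mu_u-\sum_{v>u}\gamma_{uv}\mu_v.$$
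Gates and edges are *light* points, with $w=1$ and $g=\beta+\kappa$. The other points are *heavy*, with
$$w(v)=w(v^\circ)=\mu_v/2,\qquad g(v^\circ)=D_v,\qquad g(v)=2\beta(v)/\mu_v-D_v.$$
The pair $\{v,v^\circ\}$ has mass $\beta(v)$. All these numbers have $O(n^3)$ bits, and $g'$ differs from $g$ only at $z$. Every $\beta$ is a multiple of $\mu_M=2\kappa\Lambda$. Therefore
$$|\mathrm{Av}(Y)|\ge\kappa\quad\text{for every nonempty set $Y$ of light points}. \tag{5.2}$$

For a set $S$ of letters, let $\xi^S$ be $0$ on $S$, $1$ on the other letters, and correct on the gates. Let $L(S)$ be the lower set generated by the nodes with $\xi^S_v=0$. It increases with $S$, from $\emptyset$ to $X$.

LEMMA 5.1. *Among the lower sets with the same heavy points as $L(S)$, the set $L(S)$ is the only one of least mass.*

PROOF. Let $L$ be such a set, and put $\xi_v=0$ exactly for the nodes in $L$. The identity $(1-\xi_u\xi_v)-(1-\xi_u)=\xi_u(1-\xi_v)$ gives
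$$q(L)=\sum_v\mu_v(1-\xi_v)\ell_v(\xi)+\sum_{e}\beta(e)+\kappa\cdot\#\{\text{light points of }L\}. \tag{5.3}$$
The middle sum runs over the edges in $L$ that have neither end in $L$. It is empty for $L(S)$, and each of its terms is at least $\mu_M$.

If $\xi\ne\xi^S$, they first differ at a gate $v$. In the first sum, the terms before $v$ agree. The term of $v$ is larger for $\xi$ by $\mu_v|\ell_v|\ge\mu_v$. The later terms differ by at most $4A\mu_v/\Lambda$ in total.

Thus, whenever $L\ne L(S)$, the first two sums together exceed their value at $L(S)$ by at least $\mu_M/2=\kappa\Lambda$. The last term changes by at most $\kappa N<\kappa\Lambda$. □

LEMMA 5.2. *For a letter $v\notin S$, the set $B(S,v)=L(S+v)-L(S)$ is a block. Both its average and $q(B(S,v))/\mu_v$ differ from $\ell_v(\xi^S)$ by less than $1$.*

PROOF. Write $B=B(S,v)$. The assignments $\xi^S$ and $\xi^{S+v}$ agree before $v$. By (5.3),
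$$|q(B)-\mu_v\ell_v(\xi^S)|\le4A\mu_v/\Lambda+\kappa N\le\mu_v/20.$$
The weight of $B$ lies between $\mu_v$ and $\mu_v+N$. Both estimates follow, and $|\mathrm{Av}(B)|<A+1$.

Let $H$ be a nonempty proper lower subset of $B$. Suppose $v\notin H$. Lemma 5.1, applied to $L(S)\cup(H-v^\circ)$, shows that $H-v^\circ$ is empty or has positive mass. By (5.2) and $D_v\ge\Lambda$, we get $\mathrm{Av}(H)\ge\Lambda>\mathrm{Av}(B)$.

If $v\in H$, then $v^\circ\in H$. Lemma 5.1 for $S+v$ shows that the light set $B-H$ has negative mass. Its average is at most $-\kappa$, so again $\mathrm{Av}(H)>\mathrm{Av}(B)$. □

PROOF OF THEOREM 3.1. For a word $\pi$, let $\Delta(\pi)$ consist of the blocks $B(S,v)$, where $S$ is the set of letters to the left of $v$. Its initial unions are the sets $L(S)$, so it is a block class.

This class is simply ordered in the order of $\pi$. Indeed, let the letter $u$ precede the letter $v$ in the list of nodes. By (5.1), some copy $c$ of $u$ is joined to $v$. The gate $c$ belongs to the block of $u$. The edge $[c,v]$ therefore belongs to whichever of the two blocks comes first in $\pi$, and it lies below a point of the other.

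Let $\pi$ be reachable. By Lemmas 4.4 and 5.2 and the remark after (5.1), the averages of neighboring blocks are distinct and are ordered as the keys are. So adjacent violators correspond exactly to descents. An exchange alters just one initial segment of the word. It therefore replaces two blocks by two others with the same union, and these have increasing averages. By (2.1) they are the solution blocks of the union. Thus pooling steps are exactly exchanges, and (b) holds with $\Delta_0=\Delta(\pi_0z)$.

A $p$-step selects consecutive blocks. Perform exchanges in their positions until no descent remains there. By (2.1), the result is the outcome of the $p$-step, and Lemma 4.4 shows that fewer than $2^p$ exchanges were used. This proves (c).

Finally, the sets $L(S)$ do not depend on $c_z$. For $g'$ the keys of $\pi_0z$ are strictly increasing, and so are the block averages. This proves (a). □

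**6. The course of the Min-Max algorithm.** Call the blocks $B(S,v)$ *finished*. Call a block *unfinished* if its only heavy point is a letter.

An unfinished block containing $v$ has average between $-2D_v$ and $-D_v/2$. For the lower bound, use the upper subset $\{v\}$ and the inequality $g(v)\ge-2D_v$. For the upper bound, use the lower subset formed by $v$ and the edges of the block that lie below it. Its mass is at most $-D_v\mu_v/2+A\mu_v+\kappa N$, and its weight is at most $\mu_v/2+N$.

Together with (5.2), this puts the following kinds of blocks in strictly increasing order of average:

1. light blocks of negative mass;
2. unfinished blocks of $v_1$, then of $v_2$, and so on;
3. finished blocks;
4. singletons $\{v^\circ\}$;
5. light blocks of positive mass.

Observe also that $\{v^\circ\}$ is an immediate predecessor of the block containing $v$, and of no other block.

LEMMA 6.1. *Let $v\notin S$, and let $Y$ be $B(S,v)$ or $X-L(S)$. Suppose $L(S)$ and $Y$ are unions of blocks of a block class. Suppose the blocks in $Y$ are an unfinished block $V$ containing $v$, light blocks of positive mass, and heavy singletons. If $V$ has no light immediate predecessor in $Y$, then $V+v^\circ=B(S,v)$.*

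PROOF. The only heavy singleton in $Y$ that precedes $V$ is $\{v^\circ\}$, and it has no predecessor. A chain of immediate predecessors from a light block in $Y$ to $V$ stays in $Y$, so its last block before $V$ would be light. There is thus no such chain, and $L=L(S)\cup V\cup\{v^\circ\}$ is a lower set. It has the same heavy points as $L^*=L(S+v)$.

The set $L-L^*$ is an upper subset of $V$. If nonempty, it has negative mass, so $q(L\cup L^*)<q(L^*)$, contrary to Lemma 5.1. Hence $L\subset L^*$. Now $L^*-L$ is a union of lower subsets of light blocks of positive mass. If nonempty, it has positive mass, again contrary to Lemma 5.1. □

PROOF OF THEOREM 3.2. Call a stage *$v$-preparatory* if it pools two blocks whose union has no heavy point except possibly $v$.

We first show that both algorithms form the blocks of $\Delta_0$ from left to right. Suppose an outer stage begins with the first $i-1$ blocks of $\Delta_0$, some light blocks, and the remaining heavy points as singletons, nothing having been set aside. This holds at the start with $i=1$. Consider the first stage from this one onward that is not $v_i$-preparatory.

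That stage is outer. Otherwise it would be governed by one of the intervening preparatory stages and would itself be preparatory.

Its lowest block $V$ is not light. If it were, it would have negative mass, and all earlier lowest blocks would be light too. A light block has only light predecessors while all heavy points are singletons, so the heavy points would still be singletons. By Lemma 5.1 with $S=\emptyset$, the block $V$ would not be a lower set. It would then be pooled with a light block, and the stage would be preparatory.

Thus $V$ is the unfinished block of $v_i$, and all light blocks have positive mass. It has no light immediate predecessor, since one would be selected. So $\{v_i^\circ\}$ is selected, and by Lemma 6.1 the union is the $i$th block of $\Delta_0$. No fragments arise, and the next stage is outer. By induction, $\Delta_0$ is reached.

Now suppose an outer stage $J$ begins with $\Delta(\pi)$, where $\pi$ is reachable and some initial blocks may have been set aside. If $V^J$ is the first remaining block, it is set aside and the next stage is outer. Otherwise $P^J$ is its left neighbor, and the two form a descent. The completed algorithm performs the exchange.

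In the original algorithm, $U^J$ is the upper of the two blocks produced by the exchange. The lower one, say $B(S,v)$, is $F^J$ and is broken into singletons. As long as $v$ lies in an unfinished block, the stages are inner and take place inside $F^J$. Consider the first of them that is not $v$-preparatory. It cannot be governed by a preparatory stage, so it is governed by $J$.

This stage must pool $\{v^\circ\}$ with the block $V$ containing $v$. Since $V$ is lowest, all light blocks have positive mass. Since $\{v^\circ\}$ is selected, $V$ has no light immediate predecessor in $F^J$. By Lemma 6.1 the stage restores $B(S,v)$. As a lower subset of $P^J\cup V^J$, this block has average at least $\mathrm{Av}(V^J)$. The next stage is therefore outer, and one exchange has been performed.

Blocks are set aside from left to right with nondecreasing averages, so the final word has no descent. By Lemma 4.4 there have been $s_n$ exchanges, each begun by a different outer stage. □

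**7. A comparison with other starts and weights.** Theorem 3.2 concerns a particular rule started from singletons. Apart from ties, no such bound can hold for all rules from that start.

THEOREM 7.1. *Suppose no two disjoint nonempty sets have the same average. Then some sequence of at most $N-1$ pooling steps leads from the singletons to the solution.*

PROOF. Let $B$ be a block with at least two points. Divide it into a nonempty lower subset $P$ and a nonempty upper subset $V$ so that $\mathrm{Av}(P)-\mathrm{Av}(V)$, which is positive, is least. Suppose $V$ had an upper subset $V'$ of larger average. Then $\mathrm{Av}(V-V')<\mathrm{Av}(V)<\mathrm{Av}(P)$, and moving $V-V'$ into $P$ would reduce the difference. Hence $V$ is a block, and by symmetry so is $P$. Some point of $P$ lies below a point of $V$, since $P$ cannot be an upper subset of $B$.

List the solution blocks in increasing order, and repeatedly replace a block $B$ in the list by $P,V$ until only singletons remain. Each replacement, reversed, is a pooling step. □

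This sequence is found from the solution and is not offered as an algorithm. The next result does give a rule. Its proof is the usual linear convergence argument for greedy dual ascent.

THEOREM 7.2. *Let $g$ and $w$ be integer valued, with $|g|\le C$, $C\ge1$ and $1\le w\le W$. From any block class, the rule that pools the adjacent violators with the largest difference of averages takes at most $1+2N^3W\log(2N^5W^5C^2)$ steps.*

PROOF. Let $\delta$ be that difference, and put $\Gamma=\|g-g^*\|^2-\|g-f\|^2$. By (2.1), $0\le\Gamma\le\|g\|^2\le NWC^2$. On each block, let $h$ be the largest average among the block and its predecessors. Then $h$ is isotonic and constant on blocks, and $|h-f|\le N\delta$. Therefore
$$\Gamma\le\|g-h\|^2-\|g-f\|^2=\|f-h\|^2\le N^3W\delta^2.$$

The pooled pair contains points $x\preccurlyeq y$ with $f(x)-f(y)=\delta$. By (2.1) on its union, the step reduces $\Gamma$ by at least $\delta^2/2\ge\Gamma/(2N^3W)$. Before any step, $\delta\ge(NW)^{-2}$, so that $\Gamma\ge(NW)^{-4}/2$. The bound follows. □

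We have not determined whether the exponent $\sqrt N$ is best possible, or whether two or three covariates suffice in Theorem 3.1.

**8. An application to base polytopes.** Let $\rho$ be a submodular function on a finite set $E$, with $\rho(\emptyset)=0$. Its base polytope consists of the vectors $y$ with $\sum_Sy_v\le\rho(S)$ for all $S\subset E$, with equality for $S=E$. Suppose that
$$\rho(S+u)+\rho(S+v)>\rho(S)+\rho(S+u+v) \tag{8.1}$$
for all $S$ and all distinct $u,v\notin S$. Then the vertices correspond one to one to the orderings of $E$, with $y_v=\rho(S+v)-\rho(S)$ when $S$ is the set preceding $v$. The edges correspond to transpositions of neighbors [15]. Any two vertices are thus joined by at most $|E|(|E|-1)/2$ edges.

THEOREM 8.1. *There are a function $\rho$ satisfying (8.1) on $2n+1$ elements, positive numbers $\mu_v$, and a vertex of the base polytope with the following property. The function $\sum y_v^2/\mu_v$ is minimized at a vertex, and every edge path from the given vertex to the minimizer along which this function decreases has exactly $s_n$ edges.*

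PROOF. Let $E$ be the set of letters and $\rho(S)=q(L(S))$. The intersection and union of $L(S+u)$ and $L(S+v)$ have the heavy points of $L(S)$ and $L(S+u+v)$, respectively. The intersection contains the point $[c,v]$ used in the proof of Theorem 3.1, and $L(S)$ does not. So Lemma 5.1 gives (8.1).

Start at the vertex of $\pi_0z$. Along the edge that transposes neighbors $uv$, the coordinate $y_v$ rises and $y_u$ falls at the same rate. The derivative of the objective has the sign of $y_v/\mu_v-y_u/\mu_u$. At a reachable word, Lemmas 4.4 and 5.2 show that this is negative at both ends if $uv$ is a descent, and positive at the outset otherwise. By convexity, the decreasing edges are exactly the exchanges. A vertex at which every edge has positive derivative is the minimizer, and Lemma 4.4 completes the proof. □

Each value of $\rho$ is a minimum over lower sets of a set of $O(n^2)$ points, and can be found by one minimum cut. The polytope nevertheless has exponentially many facets. The theorem therefore does not settle the question, left open in [2] and recalled in [7], of a bound for all rules in convex quadratic minimization with polynomially many constraints.
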